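\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bFDR}{\mathrm{bFDR}}

\title{A short proof of the boundary FDR bound\\ in conformal novelty detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boundary false discovery rate (bFDR) of a procedure is the chance that its last rejection is a null. For the support line procedure at level $\alpha$, run on conformal $p$-values, \citet{GRX} proved the bound $\alpha m_0/m+m_0/(n+1)$, where $n$ is the number of calibration points and $m_0$ of the $m$ test points are null. We give a short proof under the same assumption. It compares two ranks at which a given null would be the last rejection, by trying the threshold of each in the data set of the other. The two resulting inequalities leave room for at most $\lfloor\alpha(n+1)/m\rfloor+1$ such ranks, which gives a slightly sharper bound. The same count covers the corrected and adaptive procedures.
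\end{abstract}

\section{Motivation and contributions}\label{sec:intro}

In novelty detection, one decides which points of a test sample do not come from the population of a reference sample. Conformal $p$-values \citep{VGS} turn this into a multiple testing problem, for which the procedure of \citet{BH} controls the false discovery rate under exchangeability \citep{Bates,Marandon}.

That rate is an average over the rejections, and it can be small even when the weakest ones are mostly false. The boundary FDR \citep{SXF,XSF} looks only at the last rejection. For independent $p$-values with uniform nulls, \citet{SXF} showed that their support line (SL) procedure has bFDR equal to $\alpha m_0/m$. \citet{GRX} found that SL can exceed this level on conformal $p$-values. Their main theorem, from which their corrected procedures are derived, states that the excess is at most $m_0/(n+1)$.

Both results are proved by moving a single null through its possible positions and following the minimum of the SL objective. In the continuous case, this minimum has derivative one at the ``winning values'', where the null is the last rejection, and zero elsewhere \citep[Lemma~2]{SXF}. The conformal case is harder, because moving the null also changes the other $p$-values. \citet[Sections~B.1--B.2 and Lemmas~D.1--D.5]{GRX} rewrite the minimization on the $p$-value grid and study a two-index family of objectives. They bound both the increments and the total increase of its minima, and they treat the first rank separately. We know of no other proof of their theorem.

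We keep their first step, a conditioning which they take from \citet{Marandon} and which makes the rank of the null uniform. After that we look only at winning ranks, two at a time. The contributions are the following.
\begin{itemize}
\item[(i)] {\it A short proof of the main bound.} Let $c=\alpha(n+1)/m$. For an explicit function $g$, any two winning ranks $u<v$ satisfy
\[
1\le g(v)-g(u)\le c .
\]
Each inequality is one use of the definition of a minimizer. Hence at most $\lfloor c\rfloor+1$ of the $n+1$ ranks are winning, which gives the theorem with an added integer part (Section~\ref{sec:bound}).
\item[(ii)] {\it Corrected and adaptive procedures.} The same count gives the guarantees of \citet{GRX} for their procedures SLC, ASL and ASLC. It also shows that SLC can be enlarged by rounding, with no loss in its guarantee (Sections~\ref{sec:SLC} and~\ref{sec:adaptive}).
\end{itemize}
Table~\ref{tab:summary} lists the bounds. The proofs are in Appendix~\ref{sec:proofs} and use no outside result.

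Related counting arguments have recently been given for other procedures, under sign symmetry of the null statistics. \citet[Lemma~3]{Soloff} flips one knockoff sign at a time and sums the resulting boundary probabilities with a telescoping potential. \citet[Lemma~A.1]{XW} count the records of a lattice path that lie near its maximum.

\begin{table}[h]
\centering
\caption{Each procedure minimizes the objective \eqref{eq:phi} with the slope shown. Here $c=\alpha(n+1)/m$, and $\hat c$ is its adaptive version \eqref{eq:chat}.}
\label{tab:summary}
\begin{tabular}{lccc}
\toprule
Procedure & Slope & Minimizer & Bound on the bFDR\\
\midrule
SL & $c$ & largest & $\alpha m_0/m+m_0/(n+1)$\\
SLC & $(c-1)_+$ & largest & $\alpha m_0/m$\\
Rounded SLC & $\lfloor c\rfloor$ & smallest & $\alpha m_0/m$\\
\midrule
ASL & $\hat c$ & largest, under a cap & $\alpha+m_0/(n+1)$\\
ASLC & $(\hat c-1)_+$ & largest, under a cap & $\alpha$\\
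\bottomrule
\end{tabular}
\end{table}

\section{Setting}\label{sec:setting}

The model is that of \citet{GRX}. Write $[m]=\{1,\dots,m\}$. The data are real-valued scores, large values of which suggest a novelty:
\begin{itemize}
\item calibration scores $S_1,\dots,S_n$, all of them null;
\item test scores $S_{n+1},\dots,S_{n+m}$, where $S_{n+i}$ is null exactly when $i$ belongs to a fixed unknown set $\cH_0\subseteq[m]$ of size $m_0$.
\end{itemize}

\begin{assumption}\label{ass}
Almost surely, the $n+m$ scores are distinct. Given the non-null test scores, the joint law of the $n+m_0$ remaining scores is invariant under permutations.
\end{assumption}

The conformal $p$-values are
\begin{equation}\label{eq:p}
p_i=\frac{1+\#\{j\in[n]: S_j\ge S_{n+i}\}}{n+1},\qquad i\in[m].
\end{equation}
Let $\sigma$ sort the test scores, so that $S_{n+\sigma(1)}>\dots>S_{n+\sigma(m)}$, and put $\sigma(0)=0$ and $p_0=0$. Each procedure below selects a number $\hat k\in\{0,\dots,m\}$ and rejects $\sigma(1),\dots,\sigma(\hat k)$. Its boundary FDR is
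\[
\bFDR=\P\big(\sigma(\hat k)\in\cH_0\big).
\]
In particular, no error is counted when $\hat k=0$. For a slope $t\ge0$, consider the objective
\begin{equation}\label{eq:phi}
\varphi_t(k)=(n+1)\,p_{\sigma(k)}-tk,\qquad k\in\{0,\dots,m\}.
\end{equation}
Throughout, $\alpha\in(0,1)$ and $c=\alpha(n+1)/m$. The SL procedure at level $\alpha$ takes for $\hat k$ the largest minimizer of $p_{\sigma(k)}-\alpha k/m$, or equivalently of $\varphi_c$.

\section{Main results}

We state the bound for SL first, and then turn to the procedures derived from it.

\subsection{Bound for the SL procedure}\label{sec:bound}

The outer inequality below is Theorem~1 of \citet{GRX}.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold. For all $n,m\ge1$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:main}
\bFDR(\mathrm{SL})\;\le\;\frac{m_0(\lfloor c\rfloor+1)}{n+1}\;\le\;\frac{\alpha m_0}{m}+\frac{m_0}{n+1}.
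\end{equation}
\end{theorem}

Sections~\ref{sec:notation} and~\ref{sec:proofmain} contain the whole proof.

\begin{remark}
The example in Proposition~3 of \citet{GRX} attains the first bound in \eqref{eq:main}, whether or not $c$ is an integer. Take a single null $i$, let the novelties score above all other points, and suppose $c(m-1)\ge1$. The minimum of $\varphi_c$ over $k<m$ is $1-c(m-1)$, while $\varphi_c(m)=(n+1)p_i-cm$. So $i$ is the last rejection exactly when $(n+1)p_i\le c+1$, an event of probability $(\lfloor c\rfloor+1)/(n+1)$.
\end{remark}

\subsection{SLC procedure and rounding}\label{sec:SLC}

\citet{GRX} remove the excess in \eqref{eq:main} by lowering the slope: their SLC procedure selects the largest minimizer of $\varphi_{(c-1)_+}$. We recover their Corollary~1.

\begin{corollary}\label{cor:SLC}
Under Assumption~\ref{ass}, $\bFDR(\mathrm{SLC})\le m_0\lfloor c\rfloor/(n+1)\le\alpha m_0/m$.
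\end{corollary}

Indeed, if $c>1$ this is Theorem~\ref{th:main} at level $\alpha-m/(n+1)$. If $c\le1$ nothing is rejected, since $\varphi_0(k)>0=\varphi_0(0)$ for all $k\ge1$.

A smaller correction is enough if ties between minimizers are broken the other way.

\begin{definition}
The rounded SLC procedure selects the smallest minimizer of $\varphi_{\lfloor c\rfloor}$.
\end{definition}

\begin{proposition}\label{prop:round}
Under Assumption~\ref{ass}, rounded SLC has bFDR at most $m_0\lfloor c\rfloor/(n+1)\le\alpha m_0/m$, and it rejects every point that SLC rejects.
\end{proposition}

See Section~\ref{sec:proofround} for the proof. The inclusion can be strict. For $c=1$, SLC never rejects, whereas rounded SLC does so as soon as two test scores exceed all calibration scores.

\subsection{Adaptive procedures}\label{sec:adaptive}

Fix $s_0\in\{0,\dots,n-1\}$ and let $D=\#\{j\in[m]:(n+1)p_j>s_0\}$. \citet{GRX} estimate $m_0/m$ in the manner of \citet{STS} and divide the level by the estimate. In terms of slopes, this gives
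\begin{equation}\label{eq:chat}
\hat\pi_0=\frac{(n+1)(1+D)}{m(n-s_0)},\qquad
\hat c=\frac{c}{\hat\pi_0}=\frac{\alpha(n-s_0)}{1+D}.
\end{equation}
Their procedures ASL and ASLC select the largest minimizer of $\varphi_{\hat c}$ and of $\varphi_{(\hat c-1)_+}$, respectively, where $k$ ranges over the indices that satisfy the cap $(n+1)p_{\sigma(k)}\le s_0$. The next statement combines their Theorems~2 and~3.

\begin{theorem}\label{th:adapt}
Under Assumption~\ref{ass}, $\bFDR(\mathrm{ASL})\le\alpha+m_0/(n+1)$ and $\bFDR(\mathrm{ASLC})\le\alpha$.
\end{theorem}

We prove it in Section~\ref{sec:proofadapt}.

\section{Conclusion and discussion}

The conformal bound comes down to the fact that an interval of length $c$ holds at most $c+1$ points spaced at least one apart. The length accounts for the nominal term $\alpha m_0/m$, and the extra point for the remainder $m_0/(n+1)$.

The spacing and the length play the roles of Lemmas~D.4(iv) and~D.5 of \citet{GRX}. The saving comes from comparing winning ranks directly. At such a rank the minimum of the objective is known explicitly, and its value at the other ranks is never needed. We have not revisited the results of that paper on subsampling and monotonicity.

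\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Notation and conditioning}\label{sec:notation}

Fix $i\in\cH_0$. Sort $S_1,\dots,S_n,S_{n+i}$ as $a_1>\dots>a_{n+1}$, and let $W_i$ consist of these sorted values and the other test scores $(S_{n+j})_{j\ne i}$. For $\ell\in[n+1]$, \emph{configuration $\ell$} is the data set with the same $W_i$ in which $S_{n+i}=a_\ell$. The remaining $n$ sorted values form its calibration sample, whose order does not affect the $p$-values. Call the rank $\ell$ \emph{winning} if $\sigma(\hat k)=i$ in configuration $\ell$. The number $N_i$ of winning ranks is a function of $W_i$.

Permuting $S_1,\dots,S_n,S_{n+i}$ leaves $W_i$ unchanged and, by Assumption~\ref{ass}, preserves the joint law of all the scores. Given $W_i$, these $n+1$ scores are therefore equally likely to be the one equal to $a_\ell$. So each configuration has conditional probability $1/(n+1)$, and for every procedure in this paper
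\begin{equation}\label{eq:count}
\bFDR=\sum_{i\in\cH_0}\P\big(\sigma(\hat k)=i\big)=\sum_{i\in\cH_0}\frac{\E[N_i]}{n+1}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

Since $N_i$ is an integer, it suffices by \eqref{eq:count} to show that $N_i\le c+1$. Fix $W_i$ and set
\[
b_\ell=\#\{j\in[m]\setminus\{i\}: S_{n+j}>a_\ell\},\qquad g(\ell)=\ell-c\,b_\ell .
\]
In configuration $\ell$ we have $i=\sigma(b_\ell+1)$ and $(n+1)p_i=\ell$. If $\ell$ is winning, the minimum of $\varphi_c$ in that configuration is thus $g(\ell)-c$.

Now choose any threshold, and suppose that exactly $k$ test scores and $r$ calibration scores lie strictly above it. Then $(n+1)p_{\sigma(k)}\le r+1$, by \eqref{eq:p} if $k\ge1$ and trivially if $k=0$. In a winning configuration $\ell$, it follows that
\begin{equation}\label{eq:compare}
g(\ell)-c\;\le\;\varphi_c(k)\;\le\; r+1-ck .
\end{equation}
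Let $u<v$ be two winning ranks.
\begin{itemize}
\item[(a)] In configuration $u$, choose the threshold $a_v$. Among $a_1,\dots,a_{v-1}$, the value $a_u$ is a test score and the others are calibration scores. So $k=b_v+1$ and $r=v-2$, and \eqref{eq:compare} gives $g(u)-c\le g(v)-1-c$.
\item[(b)] In configuration $v$, choose the threshold $a_u$. Now $a_1,\dots,a_{u-1}$ are all calibration scores. So $k=b_u$ and $r=u-1$, and \eqref{eq:compare} gives $g(v)-c\le g(u)$.
\end{itemize}
Together these say that
\[
1\le g(v)-g(u)\le c .
\]
Thus $g$ increases by at least $1$ from each winning rank to the next, and by at most $c$ from the first to the last. Hence $N_i-1\le c$. \qed

\subsection{Proof of Proposition~\ref{prop:round}}\label{sec:proofround}

Let $d=\lfloor c\rfloor$. If $d=0$, neither procedure rejects, so assume $d\ge1$. Section~\ref{sec:proofmain} used only that $\hat k$ is a minimizer, so it applies with $d$ in place of $c$. In step (b), the index $k=b_u$ is less than $\hat k=b_v+1$. As $\hat k$ is now the smallest minimizer, that step gives the strict inequality $g(v)-g(u)<d$. Hence $N_i-1<d$, which is also clear if $N_i\le1$. So $N_i\le d$, and \eqref{eq:count} gives the bound.

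For the inclusion we may assume $c>1$. Let $k$ minimize $\varphi_{c-1}$ and let $k'$ minimize $\varphi_d$. Adding $\varphi_{c-1}(k)\le\varphi_{c-1}(k')$ and $\varphi_d(k')\le\varphi_d(k)$ gives $(d-c+1)(k'-k)\ge0$. Since $d>c-1$, we get $k'\ge k$. \qed

\subsection{Proof of Theorem~\ref{th:adapt}}\label{sec:proofadapt}

For $i\in\cH_0$, define the following functions of $W_i$:
\[
D_i=\#\{j\in[m]\setminus\{i\}:S_{n+j}<a_{s_0+1}\},\qquad c_i=\frac{\alpha(n-s_0)}{1+D_i}.
\]
Because of the cap, only ranks $\ell\le s_0$ can be winning. In each such configuration the $s_0$-th largest calibration score is $a_{s_0+1}$, so that $D=D_i$ and $\hat c=c_i$. All winning configurations therefore use the same slope. Moreover, the indices $k$ in steps (a) and (b) satisfy the cap, because $r+1\le v\le s_0$ in both steps.

The argument of Section~\ref{sec:proofmain} thus applies, with minima taken under the cap. For ASL the slope is $c_i$, and we get $N_i\le c_i+1$. For ASLC we get $N_i\le c_i$: either $c_i>1$ and the slope is $c_i-1$, or the slope is zero and $N_i=0$. By \eqref{eq:count}, both claims follow once we show that
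\begin{equation}\label{eq:storey}
\sum_{i\in\cH_0}\frac{\E[c_i]}{n+1}\le\alpha .
\end{equation}

This is the usual computation for such an estimator, and we argue as \citet{GRX} do. Let $J=\{j\in[m]:(n+1)p_j>s_0+1\}$. We have $i\in J$ exactly in the $n-s_0$ configurations with $\ell>s_0+1$. In each of them the $(s_0+1)$-th largest calibration score is $a_{s_0+1}$, so $|J|=1+D_i$. Therefore
\[
\frac{c_i}{n+1}=\alpha\,\E\bigg[\frac{\mathbf 1\{i\in J\}}{\max(|J|,1)}\;\bigg|\;W_i\bigg].
\]
Taking expectations and summing over $i\in\cH_0$ gives \eqref{eq:storey}. \qed

\end{document}
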